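\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Colored minority games on a time-table}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Minority Game when trading frequencies are realized by a time-table, so that each agent trades and learns only on her own dates. The time-table does not depend on the strategies. It is either drawn independently at each step from an arbitrary law, or periodic, with a period short compared with the learning time and a learning rate at most one. For every such time-table we compute rigorously the predictability $H$, in the limit of $N\to\infty$ agents and $\alpha N$ events. If the distribution of frequencies has no atoms, none of them has an efficient phase. For the power-law frequencies of Marsili and Piai, the least possible value of $H/N$ at small $\alpha$ is $4^{-\alpha_c/\alpha}$ up to powers of $\alpha$, where $\alpha_c=0.3374\ldots$ is the critical point of the standard game. This rate is attained by a time-table which follows the binary digits of each frequency. With $M=2^n$ equally spaced and equally common frequencies an efficient phase is possible, and the best threshold is asymptotic to $\alpha_c/\log_2M$.
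\end{abstract}

\section{Introduction}

The Minority Game (MG) \cite{CZ} describes $N$ adaptive traders who react to one of $P$ public events. Its best known feature is a phase transition at $\alpha=P/N=\alpha_c\approx0.3374$ \cite{CMZ}. Below $\alpha_c$ the event no longer says anything about the mean outcome, and the predictability $H$ vanishes. Much of the later work asks which changes of the rules leave this efficient phase in place.

One such change is to let agents trade with different frequencies. Marsili and Piai \cite{MP} found with replicas that the transition survives a power-law spread of frequencies. De Martino \cite{DM} reached the same qualitative conclusion by dynamical mean-field theory, and other kinds of time-scales were examined in Ref.~\cite{MCZ}. Schedules were simulated in Ref.~\cite{MCS}, in a different game where idle agents keep their last action and histories are private. There the transition survived a rigid rotation and was lost under sufficiently random activity. The closest work in spirit is that of Galla and De Martino \cite{GDM}; see also Ref.~\cite{Galla}. Using generating functionals for three other kinds of heterogeneity, they argued that an efficient phase needs a finite fraction of agents who learn from the same signal.

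A slow agent in Ref.~\cite{MP} is one whose strategies are silent on most \emph{events}. Time-tables are expressly left aside. Can the conclusion be extended to agents who are slow because they trade on few \emph{dates}? There is a lot of freedom here, since the frequencies do not say who trades with whom. We allow a planner to choose this so as to make the market as efficient as possible, within the random and periodic time-tables defined in section~\ref{model}.

We find that the planner cannot succeed if the distribution of frequencies has no atoms: $H/N$ stays positive for every $\alpha>0$. This agrees with the criterion of Ref.~\cite{GDM}. Our main result determines how close the planner can get. For the distribution $\nu(f)=\gamma f^{\gamma-1}$ of Ref.~\cite{MP}, with any fixed $\gamma>0$, and with $N\to\infty$ before $\alpha\to0$,
\begin{equation}
\inf_{\text{time-tables}}\frac HN=4^{-\alpha_c/\alpha+O(\log(1/\alpha))}.
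\label{main}
\end{equation}
So the critical point of the standard game becomes the coefficient of an essential singularity. Note that $H$ is the usual predictability, conditional on the event alone. The observer is not told the date.

Roughly, the reason is that the agents can cancel about $k=\alpha_c/\alpha$ independent patterns in time, and $k$ patterns can express at most $2^k$ different frequencies. The mismatch limits the susceptibility $\chi$ to about $2^k$, and $H/N$ is of order $\chi^{-2}$.

Section~\ref{solution} solves the game for an arbitrary time-table of the two kinds. Section~\ref{broad} proves the lower bound in Eq.~\eqref{main} and constructs a time-table which attains it. No replicas are used. The derivation of the solution is given in the appendix, where we also credit the known tools on which it rests.

\section{The Minority Game}
\label{model}

Agent $i=1,\dots,N$ has two strategies $s=\pm1$. The actions $a^\mu_{s,i}$ which they prescribe for the events $\mu=1,\dots,P$ are independent fair signs. At time $t$ an event $\mu(t)$ is drawn uniformly and independently of the past. The agents choose $s_i(t)=s$, independently of each other and of the event, with probability
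\[
p_{s,i}(t)\propto\exp[\Gamma U_{s,i}(t)].
\]
A \emph{time-table} is a sequence $v(t)\in\{0,1\}^N$, where $v_i(t)=1$ means that $i$ trades at time $t$. The outcome and the scores are
\begin{equation}
A(t)=\sum_jv_j(t)a^{\mu(t)}_{s_j(t),j},\qquad
U_{s,i}(t+1)=U_{s,i}(t)-v_i(t)a^{\mu(t)}_{s,i}A(t)/N,
\label{dyn}
\end{equation}
with arbitrary initial scores. As in Ref.~\cite{MP}, abstention is the action $0$ and earns no score. The difference is that the date decides who abstains.

We let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$. The time-table and the learning rate $\Gamma$ may depend on $N$, but not on the strategies. Throughout the paper the time-table is of one of two kinds.
\begin{itemize}
\item \emph{Random.} Each $v(t)$ is drawn from an arbitrary law $\pi$ on $\{0,1\}^N$, independently of the past, of $\mu(t)$ and of the choices $s_i(t)$. Any $\Gamma>0$ is allowed.
\item \emph{Periodic.} The sequence has period $\ell$, with $0<\Gamma\le1$ and $\Gamma\ell/N\to0$. Thus the period is short compared with the learning time $N/\Gamma$. Here $\pi$ is the law of $v(t)$ at a uniformly chosen date in a period.
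\end{itemize}
The time-table will enter only through the frequencies and the overlaps,
\begin{equation}
f_i=\E_\pi v_i,\qquad K_{ij}=\E_\pi v_iv_j+\delta_{ij}/N.
\label{K}
\end{equation}
The last term only serves to make $K$ positive definite. Since covariance matrices are positive semidefinite, $K\succeq ff^T$.

The quantity of interest is the predictability
\[
H=\frac1P\sum_{\mu=1}^P\avg{A|\mu}^2,
\]
where $\avg{A|\mu}$ is the average of $A(t)$ over the times $t<T$ with $\mu(t)=\mu$. We do not assume that it converges as $T\to\infty$. A statement about $H$ means that, with probability tending to one over the strategies, it holds almost surely for every limit point as $T\to\infty$. The market is \emph{efficient} if $H=o(N)$.

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

\section{Agents trading on a time-table}
\label{solution}

The solution involves two functions of $Q\in[0,1]$. With $g$ a standard Gaussian variable, let
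\[
u(Q)=\sqrt{\frac{1+Q}2},\qquad
\kappa(Q)=\frac1{\sqrt2}\max\big\{\E[g\,m(g)]:\ |m|\le1,\ \E m(g)^2\le Q\big\}.
\]
For $0<Q<1$ the optimal $m(g)$ maximizes $gm-\zeta m^2/2$ for some $\zeta>0$, so it is $g/\zeta$ clipped to $[-1,1]$. As $\zeta$ grows, $Q=\E m^2$ decreases from $1$ to $0$. Integration by parts gives $\sqrt2\kappa=\erf(\zeta/\sqrt2)/\zeta$, and $d(\sqrt2\kappa)/dQ=\zeta/2$. Hence
\[
\frac{d\kappa^2}{dQ}=\frac12\erf\left(\frac\zeta{\sqrt2}\right).
\]
So $\kappa^2$ is strictly concave and $\kappa^2\le Q/2$. We define
\begin{equation}
\alpha_c=\max_Q\frac{\kappa(Q)^2}{u(Q)^2}
\label{ac}
\end{equation}
and call $Q_*$ the maximizer. There $\erf(\zeta/\sqrt2)=\alpha_c$ and $1+Q_*=\alpha_c/\zeta^2$. These are the usual equations for the critical point $0.3374\ldots$ \cite{CMZ}.

Now give each agent two parameters $Q_i\in[0,1]$ and $\lambda_i\ge0$. Put $u_i=u(Q_i)$, $\kappa_i=\kappa(Q_i)$, $\Lambda=\diag(\lambda_i)$ and
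\begin{equation}
L=K(K+\Lambda)^{-1},\qquad
F_K(Q,\lambda)=\sum_i\lambda_i\left(u_i^2L_{ii}-\frac{\kappa_i^2}P\right).
\label{F}
\end{equation}
We shall use the identities $L\Lambda=(1-L)K=\Lambda-\Lambda(K+\Lambda)^{-1}\Lambda$ and
\begin{equation}
x^TL\Lambda x=\min_y\left[(x-y)^TK(x-y)+y^T\Lambda y\right],
\label{par}
\end{equation}
where the minimum is attained at $y=L^Tx$.

\begin{lemma}
\label{saddle}
$F_K$ has a saddle point, which is a minimum in $Q$ and a maximum in $\lambda$. At any such point all $\lambda_j$ are positive, and
\begin{gather}
\sum_iL_{ij}^2\le\frac1P\quad\text{for all }j,
\label{col}\\
\Tr L\le\frac NP,\qquad\Tr L^2\le\frac{\alpha_cN}P,
\label{traces}\\
\frac{\alpha_c}P\sum_j\lambda_j\le\Tr L\Lambda.
\label{budget}
\end{gather}
\end{lemma}

\begin{proof}
$F_K$ is continuous and convex in $Q$. By Eq.~\eqref{par} it is concave in $\lambda$. When all $Q_i=Q_*$ it equals
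\[
u(Q_*)^2\Big[\Tr L\Lambda-\frac{\alpha_c}P\sum_j\lambda_j\Big].
\]
This tends to $-\infty$ for large $\lambda$, because $\Tr L\Lambda\le\Tr K$. The minimax theorem therefore gives a saddle point. Its value is at most the last expression and at least $F_K(Q,0)=0$, which proves Eq.~\eqref{budget}.

By Eq.~\eqref{par}, the condition $\partial F_K/\partial\lambda_j\le0$ reads
\begin{equation}
\sum_iu_i^2L_{ij}^2\le\frac{\kappa_j^2}P\le\frac{\alpha_cu_j^2}P.
\label{foc}
\end{equation}
Eq.~\eqref{col} follows since $\kappa_j^2\le1/2\le u_i^2$. Also
$\Tr L^2=\sum_{ij}L_{ij}L_{ji}\le\sum_{ij}u_i^2L_{ij}^2/u_j^2\le\alpha_cN/P$.
If $\lambda_j=0$, then $L=1-\Lambda(K+\Lambda)^{-1}$ has $L_{jj}=1$, which contradicts Eq.~\eqref{foc}.

It remains to see that $L_{jj}\le1/P$. If $Q_j=0$, then $\kappa_j=0$ and Eq.~\eqref{foc} gives $L_{jj}=0$. If $Q_j>0$, comparison with $Q_j=0$ gives $Q_jL_{jj}/2\le\kappa_j^2/P\le Q_j/(2P)$.
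\end{proof}

From now on $Q$, $\lambda$ and $L$ refer to a saddle point.

\begin{theorem}
\label{exact}
For every random or periodic time-table as in section~\ref{model},
\begin{equation}
H=\sum_{i=1}^N\frac{1+Q_i}2\,z_i^2+o(N),\qquad z=(1-L)f.
\label{H}
\end{equation}
Moreover $|z_i|\le3$ for all $i$.
\end{theorem}

The proof is in the appendix. As a check, let everybody trade at all times and put $\lambda_i=N/\chi$. For $\alpha>\alpha_c$ we get $z_i\simeq1/(1+\chi)$, and Eq.~\eqref{H} becomes the familiar $H/N=(1+Q)/[2(1+\chi)^2]$. In general the matrix $(1-L)^{-1}$ plays the role of $1+\chi$. An efficient phase requires its norm to diverge.

\section{Broadly distributed trading frequencies}
\label{broad}

We now assume that the empirical distribution of the $f_i$ converges weakly to a law $\nu$ on $[0,1]$. The main example is
\begin{equation}
\nu(f)=\gamma f^{\gamma-1},\qquad\gamma>0.
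\label{nu}
\end{equation}
In that case we put $\gamma_1=\min(\gamma,1)$. A set of length $x$ then has mass at most $\max(\gamma,1)x^{\gamma_1}$. We write $c_\gamma$ and $C_\gamma$ for positive constants which depend only on $\gamma$.

\begin{theorem}
\label{lower}
Let $\alpha\le1$ and $k=\lfloor\alpha_c/\alpha\rfloor+1$. Let $\delta\in(0,1]$ be such that every union of $2^k$ intervals of length $3\delta$ has $\nu$-mass at most $\alpha/10$. Then every time-table as in section~\ref{model} has
\begin{equation}
\frac HN\ge c\,\alpha^8\delta^2\int f^2\,d\nu,
\label{low}
\end{equation}
with an absolute constant $c>0$. In particular, for the distribution \eqref{nu} and $\alpha\le1$,
\begin{equation}
\frac HN\ge c_\gamma\,\alpha^{8+2/\gamma_1}\,4^{-\alpha_c/\alpha}.
\label{lowgamma}
\end{equation}
For any $\nu$ without atoms, $H/N$ is bounded away from zero at every $\alpha>0$.
\end{theorem}

A subspace of dimension $k$ contains at most $2^k$ vectors with entries $0$ and $1$, an observation usually credited to Odlyzko \cite{Odl}. We need a stable form of it. For a positive semidefinite matrix, let $\Delta_k$ be the sum of all eigenvalues except the $k$ largest. For a set $I$ of agents, let $K_I$ be the corresponding principal submatrix of $K$.

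\begin{lemma}
\label{boolean}
For every $I$ and $k\ge1$ there is a set $Y$ of at most $2^k$ numbers with
\[
\sum_{i\in I}\dist(f_i,Y)\le4(k+1)\Delta_k(K_I).
\]
\end{lemma}

\begin{proof}
We use the volume sampling theorem of Ref.~\cite{DRVW}: for every real matrix $X$ there are a submatrix $X_S$ of at most $k$ rows and a matrix $Z$ such that
\[
\|X-ZX_S\|_F^2\le(k+1)\Delta_k(X^TX).
\]
Let $X$ have entries $\sqrt{\pi(v)}\,v_i$, with rows $v$ in the support of $\pi$ and columns $i\in I$. Then $X^TX\preceq K_I$. The matrix $X_S$ has at most $2^k$ different columns, and hence so has $ZX_S$. Thus there are functions $h_i(v)$, of which at most $2^k$ are different, with
\[
\sum_{i\in I}\E_\pi(v_i-h_i)^2\le(k+1)\Delta_k(K_I).
\]
Round $h_i$ to the nearer of $0$ and $1$, and call the result $\hat h_i$. If $\hat h_i\ne v_i$ then $|v_i-h_i|\ge1/2$. Hence $|f_i-\E_\pi\hat h_i|\le4\E_\pi(v_i-h_i)^2$. Take $Y=\{\E_\pi\hat h_i:i\in I\}$.
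\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $I$ consist of the $\lfloor P/4\rfloor$ agents with the smallest $\lambda_i$, and let $\lambda_*=\max_{i\in I}\lambda_i$. We first show that $\lambda_*$ is of order $N$.

The matrix $L$ is similar to $\tilde K(1+\tilde K)^{-1}$, where $\tilde K=\Lambda^{-1/2}K\Lambda^{-1/2}$. So it has eigenvalues $1>x_1\ge x_2\ge\dots>0$, and those of $\tilde K$ are $x_j/(1-x_j)$. For large $N$, Eq.~\eqref{traces} gives $\sum_jx_j^2\le k$. Hence $x_{k+1}^2\le k/(k+1)$, and $1-x_j\ge1/[2(k+1)]$ for $j>k$. The bound on $\Tr L$ then gives $\Delta_k(\tilde K)\le2(k+1)N/P$.

Since $K_I=\Lambda_I^{1/2}\tilde K_I\Lambda_I^{1/2}$, the min-max principle shows that the $j$th eigenvalue of $K_I$ is at most $\lambda_*$ times the $j$th eigenvalue of $\tilde K$. Therefore
\begin{equation}
\Delta_k(K_I)\le2(k+1)\lambda_*N/P.
\label{tailup}
\end{equation}
On the other hand, by weak convergence, for large $N$ any $2^k$ intervals of length $2\delta$ contain at most $P/9$ of the $f_i$. So at least $P/8$ agents of $I$ have a frequency at distance at least $\delta$ from the set $Y$ of Lemma~\ref{boolean}, and
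\begin{equation}
\Delta_k(K_I)\ge\frac{\delta P}{32(k+1)}.
\label{taillow}
\end{equation}
As $k+1\le3/\alpha$, the two bounds give $\lambda_*\ge c'\alpha^4\delta N$ with an absolute $c'>0$.

Next we show that the agents in $I$ are too few to make the susceptibility diverge. Let $\Pi_I$ be the projection on their coordinates. Eq.~\eqref{col} gives $\|L\Pi_I\|^2\le|I|/P\le1/4$. Since $L=(1-L)K\Lambda^{-1}$, we have
\[
1-L\Pi_I=(1-L)\left[1+K\Lambda^{-1}(1-\Pi_I)\right].
\]
Outside $I$ all $\lambda_i\ge\lambda_*$, and $\|K\|\le N+1$. Hence
\[
\|(1-L)^{-1}\|\le2\left(1+\frac{N+1}{\lambda_*}\right)\le\frac C{\alpha^4\delta}
\]
with an absolute $C$. So $\|z\|\ge\alpha^4\delta\|f\|/C$, and Theorem~\ref{exact} gives Eq.~\eqref{low}.

For the distribution \eqref{nu} we can take $\delta=c_\gamma\alpha^{1/\gamma_1}2^{-k}$, which gives Eq.~\eqref{lowgamma}. If $\nu$ has no atoms, some $\delta>0$ is always available. Finally, for $\alpha>1$, Eq.~\eqref{col} gives $\|L\|^2\le N/P$, so that $\|z\|\ge(1-\sqrt{N/P})\|f\|$.
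\end{proof}

A careless time-table does much worse than Eq.~\eqref{lowgamma}. Suppose that each agent tosses her own coin to decide whether to trade. Then $K\succeq\diag(f_i(1-f_i))$, so $\Delta_k(K_I)\ge\sum_{i\in I}f_i(1-f_i)-k$. For the distribution \eqref{nu}, Eq.~\eqref{taillow} now holds with $\delta=c_\gamma\alpha^{1/\gamma_1}$. The same proof shows that $H/N$ is at least a power of $\alpha$.

\subsection{An almost efficient market}

Say that the date $t$ has level $j\ge1$ if $t\equiv2^{j-1}\pmod{2^j}$. These dates have density $2^{-j}$. Cut each frequency after $n$ binary digits,
\[
f_i=\sum_{j=1}^nd_{j,i}\,2^{-j},\qquad d_{j,i}\in\{0,1\}.
\]
In the \emph{binary time-table}, agent $i$ trades exactly on the dates of those levels $j\le n$ for which $d_{j,i}=1$. The period is $2^n$. We let $n\to\infty$ with $2^n\le\sqrt N$. Then the cut does not change $\nu$, and every $\Gamma\in(0,1]$ is allowed. In terms of the vectors $d_j\in\{0,1\}^N$,
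\begin{equation}
f=\sum_j2^{-j}d_j,\qquad K=\sum_j2^{-j}d_jd_j^T+\frac1N.
\label{Kbin}
\end{equation}

\begin{theorem}
\label{upper}
For the distribution \eqref{nu} and $\alpha\le1$, the binary time-table has
\[
\frac HN\le\frac{C_\gamma}\alpha\,4^{-\alpha_c/\alpha}.
\]
\end{theorem}

Together with Eq.~\eqref{lowgamma}, this proves Eq.~\eqref{main}. To reach the constant $\alpha_c$, the task of cancelling the first $k$ levels must be shared almost equally among the agents. The next lemma ensures this.

\begin{lemma}
\label{digits}
For the distribution \eqref{nu} there is a constant $D=D(\gamma)$ with the following property. For every fixed $k\ge1$ and large $N$ there are an orthogonal projection $\Pi$ and a vector $y$ such that, for all $j\le k$ and all $i$,
\[
\Pi d_j=d_j,\qquad d_j\cdot y=1,\qquad\Pi_{ii}\le\frac{k+D}N,\qquad|y_i|\le\frac DN.
\]
\end{lemma}

\begin{proof}
Let $R$ be the $N\times(k+1)$ matrix of signs with columns $r_0=\mathbf1$ and $r_j=\mathbf1-2d_j$. Then $R^TR/N\to G=1+E$, the Gram matrix under $\nu$ of the constant function and the first $k$ Rademacher functions. The diagonal of $E$ is zero.

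Let $j<l$. On each dyadic interval of length $2^{1-l}$, the function $r_j$ is constant and $r_l$ has opposite signs on the two halves. So $|E_{jl}|$ is at most the sum of the absolute differences between the masses of the two halves. The density is monotone, so this sum is at most the largest mass of an interval of length $2^{-l}$. Hence $|E_{jl}|\le C_\gamma2^{-\gamma_1l}$ and $\sum_{j,l}|E_{jl}|\le C_\gamma$, uniformly in $k$.

Under Lebesgue measure, $X=\sum_jx_jr_j$ has second moment $\|x\|^2$ and fourth moment at most $3\|x\|^4$. By the Paley--Zygmund inequality, $X^2\ge\|x\|^2/2$ on a set of length at least $1/12$. Such a set has $\nu$-mass at least $c_\gamma$. Thus $\|G^{-1}\|\le C_\gamma$.

Now $G^{-1}=1-E+EG^{-1}E$ shows that $|x^TG^{-1}x'-x\cdot x'|\le C_\gamma$ whenever $x$ and $x'$ have entries in $[-1,1]$. The required bounds follow for
\[
\Pi=R(R^TR)^{-1}R^T,\qquad y=2R(R^TR)^{-1}e_0.
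\]
The two equalities hold because $d_j=(r_0-r_j)/2$ and $R^Ty=2e_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Take $k=\lfloor\alpha_c/\alpha-D\rfloor-2$. If $k<1$, then $\alpha\ge c_\gamma$ and the bound $|z_i|\le3$ is enough. Otherwise let $\bar\lambda=\sum_i\lambda_i/N$. Apply Eq.~\eqref{par} to each basis vector $e_i$, with trial vector $\Pi e_i$, and sum over $i$. With Eqs.~\eqref{budget} and \eqref{Kbin} this gives
\begin{equation}
\frac{\alpha_cN}P\,\bar\lambda\le\Tr L\Lambda
\le\Tr K(1-\Pi)+\sum_i\lambda_i\Pi_{ii}
\le2^{-k}N+1+(k+D)\bar\lambda.
\label{chain}
\end{equation}
For large $N$ we have $\alpha_cN/P\ge k+D+1$. Hence
\[
\bar\lambda\le2^{-k}N+1,\qquad\Tr L\Lambda\le2^{-k}N/\alpha.
\]
Next write
\[
f=Ky+\sum_{j>k}2^{-j}(1-d_j\cdot y)\,d_j-y/N
\]
and apply $1-L$ to the three terms. For the first, Eq.~\eqref{col} gives
\begin{equation}
\|(1-L)Ky\|=\|L\Lambda y\|\le\sum_i\frac{\lambda_i|y_i|}{\sqrt P}\le\frac{D\bar\lambda}{\sqrt P}.
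\label{first}
\end{equation}
In the second, $|1-d_j\cdot y|\le1+D$. By the Cauchy--Schwarz inequality, its image has squared norm at most $(1+D)^22^{-k}$ times
\[
\sum_j2^{-j}\|(1-L)d_j\|^2\le\Tr(1-L)K(1-L)^T\le\Tr L\Lambda,
\]
where the last step is Eq.~\eqref{par} at its minimizer. The image of the third term has norm $o(1)$, since $\|L\|^2\le N/P$. Altogether $\|z\|^2\le C_\gamma4^{-k}N/\alpha$, and Theorem~\ref{exact} completes the proof.
\end{proof}

The same estimates show how the efficient phase is lost as frequencies are added.

\begin{corollary}
Let the frequencies take $M$ distinct fixed values in asymptotically equal proportions. No time-table as in section~\ref{model} is efficient if $\alpha\le1$ and $20\cdot2^{\alpha_c/\alpha}\le\alpha M$, or if $\alpha>1$ and $M\ge2$. If $M=2^n$ and the values are $0,1/M,\dots,1-1/M$, the binary time-table with $n$ levels is efficient for $\alpha<\alpha_c/(n+1)$. For these values the best threshold is therefore $(1+o(1))\alpha_c/\log_2M$ as $M\to\infty$.
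\end{corollary}

\begin{proof}
For $\alpha\le1$, apply Theorem~\ref{lower} with $3\delta$ smaller than every gap between the values. The case $\alpha>1$ is the last line of its proof. For the binary time-table take $k=n$ in the construction of Lemma~\ref{digits}. Now $G=1$, so $N\Pi_{ii}\to n+1$ uniformly in $i$, and $|y_i|=O(1/N)$. Also $\Tr K(1-\Pi)\le1$. The first two inequalities of Eq.~\eqref{chain} give $\bar\lambda=O(1)$. Since $f=Ky-y/N$, Eq.~\eqref{first} gives $\|z\|\to0$.
\end{proof}

Our bounds fix the exponent in Eq.~\eqref{main}, but not the power of $\alpha$ in front. They do not cover periodic time-tables with $\Gamma>1$ or with periods as long as the learning time. Agents who keep updating their scores while idle, or whose strategies depend on the date, play a different game, on which we make no claim.

\appendix
\section*{Appendix}

We prove Theorem~\ref{exact} in three steps. Learning drives the agents to the ground state of a quadratic form. Its energy is the saddle value of $F_K$. The predictability is a derivative of this energy. Constants $C,c$ may now depend on $\alpha$.

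For $m\in[-1,1]^N$ let $p_{\pm,i}=(1\pm m_i)/2$ and $a_i^\mu(m)=\sum_sp_{s,i}a^\mu_{s,i}$. For any positive semidefinite matrix $K$ put
\[
H_K(m)=\frac1P\sum_\mu\sum_{i,j}K_{ij}\,a_i^\mu(m)a_j^\mu(m).
\]
Let $\mathbf a$ be the $P\times2N$ matrix of strategies. We use the standard fact that $\|\mathbf a\|\le C\sqrt N$ with probability tending to one, for signs as well as for Gaussian entries.

\subsection*{A. The stationary state}

\begin{lemma}
\label{learn}
Let $K$ be as in Eq.~\eqref{K} and let $\|\mathbf a\|\le C\sqrt N$. Let $\bar p$ be the average of $p(t)$ over $t<T$, and $\bar m$ the corresponding magnetizations. There is $\epsilon_N\to0$ such that, almost surely, for all large $T$,
\[
H_K(\bar m)\le\min H_K+\epsilon_NN,\qquad|H-H_{ff^T}(\bar m)|\le\epsilon_NN.
\]
\end{lemma}

\begin{proof}
Let $\mathbf a(v)$ be $\mathbf a$ with the columns of idle agents set to zero. Put $J(v)=\mathbf a(v)^T\mathbf a(v)/P$ and $J=\E_\pi J(v)$. Then $\|J(v)\|\le C$ and $|p^TJp-H_K(m)|\le1$. Given the past and $v(t)$, the increment of the score vector $U$ has mean $-J(v(t))p(t)/N$. At fixed $N$, the strong law for martingales lets us replace bounded adapted quantities by their conditional means in time averages. We do so freely.

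We claim that, for any matrices $M(v)$ of norm at most $C$,
\begin{equation}
\limsup_{T\to\infty}\Big\|\frac1T\sum_{t<T}M(v(t))p(t)-(\E_\pi M)\bar p\Big\|=o(\sqrt N).
\label{mix}
\end{equation}
For a random time-table the left side is zero by the strong law.

For a periodic one we first bound the volatility. Write $a^\mu_{\pm,i}=\omega_i^\mu\pm\xi_i^\mu$ and $q_i=(U_{+,i}-U_{-,i})/2$, so that $m_i=\tanh\Gamma q_i$. Split $A=\sum_iv_i\xi_i^\mu m_i+A'$, where $A'=\sum_iv_i[\omega_i^\mu+\xi_i^\mu(s_i-m_i)]$. The conditional mean of $A'^2$ is at most $CN$. Consider $\Psi=(N/\Gamma)\sum_i\log\cosh\Gamma q_i\ge0$. Since $(\log\cosh)''\le1$ and $\Gamma\le1$, its increment is at most
\[
-A(A-A')+\Gamma A^2/2\le-A^2/4+A'^2.
\]
So the time average of $A^2$ has upper limit at most $CN$.

Let $t'$ be the start of the period containing $t$. Then $U(t)-U(t')$ is the sum of a drift of norm at most $C\ell/\sqrt N$ and a martingale. Given the past at $t'$, the martingale has mean square at most $2/N$ times the expected sum of $A^2$ over the period. As $\|p(t)-p(t')\|\le\Gamma\|U(t)-U(t')\|$, the time average of $\|p(t)-p(t')\|^2$ has upper limit at most $C\Gamma^2(\ell^2/N+\ell)=o(N)$. We may therefore replace $p(t)$ by $p(t')$ in both terms of Eq.~\eqref{mix}. They then agree on each full period, which proves the claim.

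Eq.~\eqref{mix} with $M(v)=\mathbf a(v)/\sqrt P$ gives the statement about $H$. With $M(v)=J(v)$ it gives $\|NU(T)/T+J\bar p\|=o(\sqrt N)$ for large $T$.

The rest is the classical Frank--Wolfe argument \cite{FW}. Let $p^*$ minimize $p^TJp$, and let $h(T)=\bar p^TJ\bar p-p^{*T}Jp^*$. The choice rule maximizes $U\cdot p$ plus $1/\Gamma$ times the entropy, so $U(T)\cdot(p^*-p(T))\le N\log2/\Gamma$. Dividing by $T/N$, we get $(J\bar p)\cdot(p(T)-p^*)\le o(N)$ for large $T$. By convexity, $2(J\bar p)\cdot(p^*-\bar p)\le-h(T)$. At step $T$ the average moves by $(p(T)-\bar p)/(T+1)$. Hence, for large $T$,
\[
(T+1)h(T+1)\le Th(T)+o(N)+CN/T,
\]
with $o(N)$ independent of $T$. Summing gives $\limsup_Th(T)=o(N)$.
\end{proof}

\subsection*{B. The ground state energy}

Define
\begin{equation}
\cH(K)=\min\Tr W^TKW,\qquad W=\diag(u(Q_i))-B,
\label{primal}
\end{equation}
where the minimum is over $Q\in[0,1]^N$ and $N\times N$ matrices $B$ whose $j$th row has norm at most $\kappa(Q_j)/\sqrt P$.

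Suppose that $K$ is positive definite. Introduce multipliers $\lambda_j$ for the squared row norms. By Eq.~\eqref{par}, the minimum of the Lagrangian over all $B$ is $F_K(Q,\lambda)$. There is no duality gap, because the objective is convex and coercive in $B$. So
\begin{equation}
\cH(K)=\min_Q\sup_\lambda F_K(Q,\lambda).
\label{dual}
\end{equation}

\begin{lemma}
\label{ground}
For any deterministic sequence of positive semidefinite matrices $K$ with uniformly bounded diagonal, $[\min_mH_K-\cH(K)]/N\to0$ in probability.
\end{lemma}

The proof uses Lindeberg's method, as in Ref.~\cite{KM}, and Gordon's inequality \cite{Gordon}. The use of that inequality in both directions for convex problems is due to Refs.~\cite{Stojnic,TOH}. Its version for several independent matrices is that of Ref.~\cite{ABGVH}.

\begin{proof}
Write $K_{ij}=w_i\cdot w_j$ and $A^\mu(m)=\sum_ia_i^\mu(m)w_i$, so that $H_K=\sum_\mu\|A^\mu\|^2/P$. The matrix with rows $A^\mu$ is the product of $\mathbf a$ and the matrix with rows $p_{s,i}w_i$. So when $\|\mathbf a\|\le C\sqrt N$ we have $H_K\le CN$, and $H_K$ changes by at most $C\delta N$ if every $m_i$, or every $w_i$, moves by at most $\delta\le1$. Let $\mathcal G$ be a grid of mesh $\delta$ in $[-1,1]^N$, with at most $(3/\delta)^N$ points.

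\emph{Gaussian strategies.} The free energy $\Phi=-\beta^{-1}\log\sum_{m\in\mathcal G}e^{-\beta H_K(m)}$ is within $[C\delta+\beta^{-1}\log(3/\delta)]N$ of $\min H_K$. Fix $\beta$, $\delta$ and a test function $\varphi$ with three bounded derivatives. As a function of one entry $x=a^\mu_{s,i}$, the energy is quadratic, with $|H_K'|\le C\|A^\mu\|/N$ and $|H_K''|\le C/N$. Hence
\[
\left|\frac{\partial^3}{\partial x^3}\varphi\Big(\frac{\Phi-\cH(K)}N\Big)\right|
\le C_{\beta,\varphi}N^{-5/2}\big\langle(1+\|A^\mu\|/\sqrt N)^3\big\rangle_\beta,
\]
where $\avg{\cdot}_\beta$ is the Gibbs average. The factor $e^{-\beta\|A^\mu\|^2/P}$ decreases with $\|A^\mu\|$, so dropping it from the Gibbs weight can only increase this average. The remaining weight does not depend on row $\mu$ of $\mathbf a$. For fixed $m$, and any mixture of sign and Gaussian entries, $\E\|A^\mu\|^4\le CN^2$. So the expectation of the average over the other entries is at most $C(1+|x|)^3$.

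Replace the $2NP$ signs one at a time by standard Gaussian variables. The first two moments agree, so by Taylor's formula $\E\varphi$ changes in total by $O(N^{-1/2})$. Letting $\beta\to\infty$ and then $\delta\to0$, we see that it suffices to treat Gaussian strategies.

\emph{Finitely many classes.} Fix a small $\epsilon>0$. Split $w_i=w_i'+w_i''$, where $w_i'$ is the projection on the eigenvectors of $\sum_iw_iw_i^T$ with eigenvalue above $\epsilon N$. They span a space of dimension $d\le C/\epsilon$. The Gram matrices satisfy $K=K'+K''$ and $\|K''\|\le\epsilon N$.

For fixed $m$, $H_{K''}(m)$ is the squared norm of a Gaussian vector whose covariance has norm at most $\epsilon N/P$. Its mean is $\sum_iK''_{ii}(1+m_i^2)/2$. By Gaussian concentration, a deviation larger than $\delta N$ has probability at most $2e^{-c\delta^2N/\epsilon}$ for large $N$. Take $\delta=\epsilon^{1/3}$ and a union bound over $\mathcal G$. With probability tending to one, $H_{K''}$ is then within $C\delta N$ of its mean for all $m$.

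In Eq.~\eqref{primal} we have $\|B\|_F^2\le N/P$. Hence $\|W\|\le C$ and
\[
\Tr W^TK''W=\sum_iK''_{ii}u(Q_i)^2+O(\sqrt\epsilon N).
\]

Now round the pairs $(w_i',K''_{ii})$ to accuracy $\epsilon$. This divides the agents into classes $c$, whose number is bounded in terms of $\epsilon$. Class $c$ has $N_c$ agents and values $w_c\in\mathbb R^d$, $\tau_c\ge0$. Let $\mathbf a_c$ and $p_c$ be the corresponding blocks of $\mathbf a$ and $p$. Up to $C\delta N$, $\min H_K$ equals
\begin{equation}
E_0=\min_m\Big\{\frac1P\Big\|\sum_c\mathbf a_cp_cw_c^T\Big\|_F^2+\sum_c\tau_c\|p_c\|^2\Big\}.
\label{E0}
\end{equation}
To the same accuracy, $\cH(K)$ equals
\begin{equation}
\cH_0=\min\Big\{\Big\|\sum_c\big(\sqrt{N_c}\,u(Q_c)e_c-b_c\big)w_c^T\Big\|_F^2+\sum_c\tau_cN_cu(Q_c)^2\Big\}.
\label{H0}
\end{equation}
Here the $e_c$ are orthonormal, and the minimum is over $Q_c\in[0,1]$ and $\|b_c\|\le N_c\kappa(Q_c)/\sqrt P$. It does not depend on the choice of the $e_c$ or on the ambient space, since the $b_c$ can be projected on their span.

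To obtain Eq.~\eqref{H0}, add up the rows of $W$ in each class and let $Q_c$ be the class average of the $Q_i$. The diagonal part gives orthogonal vectors of norm $\sqrt{N_c}\,u(Q_c)$. The rows of $B$ give an admissible $b_c$, because $\kappa$ is concave. Conversely, any $Q_c$ and $b_c$ arise from $Q_i=Q_c$ and equal rows $b_c/N_c$.

As $\epsilon$ is arbitrary, it remains to prove $E_0=\cH_0+o(N)$ in probability at fixed $\epsilon$.

\emph{Comparison.} We use Gordon's inequality in the following form. Let $X(m,Y)$ and $X'(m,Y)$ be continuous centered Gaussian processes on a product of compact sets. Suppose that the covariance of $X$ is everywhere at least that of $X'$, with equality for two points with the same $m$. Then, for continuous deterministic $\psi$, $\min_m\max_Y(X+\psi)$ stochastically dominates $\min_m\max_Y(X'+\psi)$.

Let $Y$ range over the $P\times d$ matrices whose Frobenius norm is at most a large constant, and put $y_c=Yw_c$. With probability tending to one,
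\[
E_0=\min_m\max_Y\Big[2\sum_cy_c^T\mathbf a_cp_c+\psi\Big],\qquad
\psi=\sum_c\tau_c\|p_c\|^2-P\|Y\|_F^2.
\]
The bracket is convex in $m$ and concave in $Y$, so minimum and maximum commute. With independent standard Gaussian numbers $g_c$ and vectors $h_c$, $h_c'$, take
\begin{align*}
X&=2\sum_c\big(y_c^T\mathbf a_cp_c+g_c\|p_c\|\,\|y_c\|\big),\\
X'&=2\sum_c\big(\|y_c\|\,h_c\cdot p_c+\|p_c\|\,h_c'\cdot y_c\big).
\end{align*}
The terms with $g_c$ are uniformly $O(\sqrt N)$ in probability. The covariances at $(m,Y)$ and $(\tilde m,\tilde Y)$ differ by
\[
4\sum_c\big(\|p_c\|\,\|\tilde p_c\|-p_c\cdot\tilde p_c\big)\big(\|y_c\|\,\|\tilde y_c\|-y_c\cdot\tilde y_c\big)\ge0,
\]
which vanishes if $m=\tilde m$ or $Y=\tilde Y$.

Let $E_1=\min_m\max_Y(X'+\psi)$. Gordon's inequality shows that, up to $o(N)$, $E_0$ dominates $E_1$. Apply it again with signs reversed and the roles of $m$ and $Y$ exchanged. Up to $o(N)$, $E_0$ is then dominated by $\max_Y\min_m(X'+\psi)\le E_1$. So it is enough to show that $E_1=\cH_0+o(N)$ in probability.

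Fix the class averages $Q_c$ of $m_i^2$, so that $\|p_c\|=\sqrt{N_c}\,u(Q_c)$. Whatever $Y$ is, the best choice of $m$ minimizes each
\[
h_c\cdot p_c=\sum_{i\in c}\Big(\frac{h_{+,i}+h_{-,i}}2+m_i\,\frac{h_{+,i}-h_{-,i}}2\Big).
\]
The optimal $m_i$ are clipped multiples of $h_{-,i}-h_{+,i}$. By the law of large numbers the minimum is $-N_c\kappa(Q_c)+o(N)$. This is uniform in $Q_c$, since the minimum is monotone and $\kappa$ is continuous.

Write $-N_c\kappa(Q_c)\|y_c\|$ as the minimum of $-\sqrt P\,b_c\cdot y_c$ over the admissible $b_c$. Exchange this minimum with the maximum over $Y$, again by convexity, and maximize. The bound on $\|Y\|_F$ is inactive if it was chosen large enough. We obtain Eq.~\eqref{H0} with $h_c'/\sqrt P$ in place of $e_c$. These finitely many vectors are within $o(1)$ of an orthonormal family. Hence $E_1=\cH_0+o(N)$.
\end{proof}

\subsection*{C. The predictability}

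\begin{proof}[Proof of Theorem~\ref{exact}]
Return to the matrix $K$ of Eq.~\eqref{K} and its saddle point $(Q,\lambda)$. Put $x=(K+\Lambda)^{-1}f$ and $b=f\cdot x=x^T(K+\Lambda)x$, so that $z=\Lambda x=f-Kx$. Since $K\succeq ff^T$, we have $b^2\le x^TKx\le b$, and so $0\le b\le1$. It follows that
\begin{equation}
|z_i|\le1+\sqrt{K_{ii}\,x^TKx}\le3,\qquad
\sum_i\frac{z_i^2}{\lambda_i}=x^T\Lambda x\le1.
\label{z}
\end{equation}
Let $H^*=\sum_iu_i^2z_i^2$.

For $|\theta|\le1/2$ the matrix $K_\theta=K+\theta ff^T$ is positive definite. Put $\theta'=\theta/(1+\theta b)$. The Sherman--Morrison formula, applied to $\Lambda-\Lambda(K_\theta+\Lambda)^{-1}\Lambda$, gives for every $Q'$
\[
F_{K_\theta}(Q',\lambda)=F_K(Q',\lambda)+\theta'\sum_iu(Q_i')^2z_i^2.
\]
Fix $\eta>0$. Each $Q_i$ minimizes an affine function of $Q_i$ minus $\kappa(Q_i)^2$. By strict concavity of $\kappa^2$ and compactness, there is $c_\eta>0$, depending only on $\eta$, such that $|Q_i'-Q_i|\ge\eta$ raises the $i$th term of $F_K$ by at least $c_\eta\lambda_i/P$.

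Consider the $i$th term of $F_{K_\theta}(Q',\lambda)-F_K(Q,\lambda)-\theta'H^*$. If $|Q_i'-Q_i|<\eta$, it is at least $-|\theta'|\eta z_i^2$. Otherwise it is at least
\[
\frac{c_\eta\lambda_i}P-|\theta'|z_i^2\ge-\frac{\theta'^2Pz_i^4}{4c_\eta\lambda_i}.
\]
Sum over $i$ and use Eqs.~\eqref{dual} and \eqref{z}, together with $|\theta'-\theta|\le2\theta^2$. We get
\[
\cH(K_\theta)-\cH(K)\ge\theta H^*-C|\theta|\eta N-C_\eta\theta^2N.
\]
On the other hand, Lemmas~\ref{learn} and \ref{ground} give, for fixed $\theta$ and all large $T$,
\[
\theta H_{ff^T}(\bar m)=H_{K_\theta}(\bar m)-H_K(\bar m)\ge\cH(K_\theta)-\cH(K)-o(N).
\]
Using both signs of $\theta$, and the second part of Lemma~\ref{learn}, we find
\[
|H-H^*|\le(C\eta+C_\eta|\theta|)N+o(N).
\]
Let $N\to\infty$, then $\theta\to0$, then $\eta\to0$.
\end{proof}

\end{document}
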